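\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fit}{\mathsf{LoRAFit}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
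\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Softmax}{Softmax}

\title{Computational Limits of Training Low-Rank Adapters:\\ A Sharp Rank Threshold for Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a polynomial-time algorithm can train a low-rank adapter (LoRA) for a softmax attention head.
Suppose that the data are fitted by a rank-one adapter that changes attention scores by at most $\Gamma^2$.
Full fine-tuning then reduces to convex optimization.
For LoRA we prove a phase transition at rank $\Gamma^4/\epsilon$, where $\epsilon$ is the target loss per token.
(i) A semidefinite relaxation followed by a random projection reaches loss $\epsilon$ with rank $O(\Gamma^4/\epsilon)$.
(ii) Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm reaches it with rank $(\Gamma^4/\epsilon)^{1-\delta}$, for any $\delta>0$, even if it adapts $W_Q$, $W_K$ and $W_V$ with unbounded weights.
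In particular, below rank $\Gamma^{4-\delta}$ it is hard to remove even one percent of the pretrained loss.
The lower bound holds for every large constant rank and also for ranks polynomial in the model width.
Its main ingredient is a direct reduction from Subset Sum to linear systems whose real solutions, in the unsatisfiable case, are far from sparse by a polynomial factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the complexity of training a pretrained attention head by low-rank adaptation (LoRA) \cite{lora}.
Hu, Su, Kuo, Song and Liu \cite{hu25} began the study of LoRA's computational limits.
They showed that one gradient can be approximated in time almost linear in the sequence length when certain norms are small, and they gave a conditional quadratic lower bound when these norms are large.
The same two bounds hold for an unrestricted attention head \cite{as23,as24}.
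So they do not tell us what the rank constraint costs, or whether cheap gradients lead to a good adapter.
We consider the minimization problem itself.

\begin{definition}[LoRA Loss]
\label{def:loss}
Let $X_i,Y_i\in\R^{L\times d}$, $i\in[N]$, be inputs and targets, and let $W_Q^\star,W_K^\star,W_V^\star\in\R^{d\times d}$ be pretrained weights.
A \emph{rank-$r$ adaptation} sets $W_\mu=W_\mu^\star+B_\mu A_\mu$ with $B_\mu\in\R^{d\times r}$ and $A_\mu\in\R^{r\times d}$, for $\mu=Q,K,V$.
Its loss per token is
\[
\calL=\frac1{NL}\sum_{i=1}^N\big\|P_iX_iW_V-Y_i\big\|_F^2,
\qquad P_i=\Softmax\big(X_iW_QW_K^\top X_i^\top\big).
\]
\end{definition}

This is the objective of \cite{hu25} multiplied by $2/L$, with the temperature and the LoRA scale absorbed into the weights.
To separate computation from expressive power, we assume that an adapter of rank one fits the data.

\begin{question}\label{q1}
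Can the rank constraint make fine-tuning intractable on data for which full fine-tuning is easy and rank one suffices?
\end{question}
\begin{question}\label{q2}
If so, how much extra rank restores tractability, and how does the answer depend on the norm of the adapter?
\end{question}

\paragraph{Contributions.}
We answer both questions by two bounds that agree up to a factor $r^{o(1)}$.
Below, $\Gamma^2$ bounds the change that the rank-one adapter makes to the score of any pair of tokens, and value vectors have length at most one.

\begin{itemize}[leftmargin=1.2em]
\item \textbf{Efficient Training with Extra Rank.}
The algorithm combines standard tools. Its rank depends on neither $d$, $L$ nor $N$.
\begin{theorem}[Informal Version of Theorem~\ref{thm:upper}]
In polynomial time, full fine-tuning reaches arbitrarily small loss, and rank-$r$ LoRA reaches loss $O(\Gamma^4/r)$.
\end{theorem}

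\item \textbf{A Matching Lower Bound.}
This is our main result.
\begin{theorem}[Informal Version of Theorem~\ref{thm:lower}]
Let $\delta>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm always finds a rank-$r$ adaptation with loss below
$(1-\delta)\tanh^2\big(\Gamma^2r^{-1/2-\delta}\big)$.
This holds on data where the pretrained loss is at most $1$.
\end{theorem}
\end{itemize}

Thus efficient training needs rank $(\Gamma^4/\epsilon)^{1-o(1)}$ to reach loss $\epsilon$, and rank $O(\Gamma^4/\epsilon)$ is enough (Corollary~\ref{cor:phase}).
At constant accuracy the transition depends on the norm alone.
Above rank $\Gamma^4$ the loss can be made small, and below rank $\Gamma^{4-\delta}$ it can hardly be reduced at all.
At constant norm, loss $\epsilon$ still requires rank $\epsilon^{-1+o(1)}$.

The closest earlier result is due to Chawin and Haviv \cite{ch25} and concerns matrix completion.
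It has the same quadratic relation between rank and precision.
It treats constant ranks, needs a large planted rank, and rules out only solutions that are accurate on every observed entry.
Our bound has planted rank one, rules out accuracy on even a small fraction of the data, and extends to polynomial ranks.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:upper} gives the algorithm.
Section~\ref{sec:signed} proves a hardness result for linear systems, from which Section~\ref{sec:lower} derives the lower bound.
Section~\ref{sec:conclusion} concludes.
Related works and detailed proofs are in the appendix.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $P[j,\cdot]$ is row $j$ of $P$. Softmax acts on rows.
The \emph{head} of a real vector $p$ consists of its $\rho$ entries of largest absolute value, with ties broken in a fixed way.
We write $\tail_\rho(p)$ for the $\ell_1$ norm of the other entries.
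Inputs are rational, and running time is measured in their bit length.

\section{Preliminaries and Problem Setup}
\label{sec:prelim}

We consider data sets whose targets can be produced by changing where the head attends.

\begin{definition}[Instance]
An \emph{instance} consists of data and pretrained weights as in Definition~\ref{def:loss}, together with a number $M_0$.
We require that $W_V^\star$ is invertible, that all rows of $X_iW_V^\star$ have Euclidean norm at most $1$, and that $Y_i=P_i^\circ X_iW_V^\star$ for some row-stochastic matrices $P_i^\circ$.
The matrices $P_i^\circ$ are not given to the algorithm.
\end{definition}

\begin{definition}[Divergence, Teacher and Norm]
Let $W_Q=W_Q^\star+\Delta$, with $W_K$ and $W_V$ frozen. The \emph{divergence} of $\Delta$ is
\[
\calD(\Delta)=\frac1{NL}\sum_{i,j}\mathrm{KL}\big(P_i^\circ[j,\cdot]\,\big\|\,P_i[j,\cdot]\big).
\]
A \emph{teacher} is a factored update $\Delta=BA$ with $\|A\|_F^2+\|B\|_F^2\le M_0$.
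Its \emph{norm} is the largest Euclidean norm of a row of any $X_iB$ or $X_iW_K^\star A^\top$.
\end{definition}

The number $M_0$ only bounds the search region.
By Pinsker's inequality and the bound on the values,
\begin{equation}
\label{eq:pinsker}
\calL\le 2\calD(\Delta).
\end{equation}
A teacher adds $(X_iB)(X_iW_K^\star A^\top)^\top$ to the scores.
For rank one and balanced factors, its squared norm is exactly the largest change in the score of two tokens of the data set.
With the temperature $1/d$ of \cite{as23}, the entrywise bound $\Gamma$ of \cite{hu25} bounds this change by $\Gamma^2$.

\begin{problem}[$\Fit(\Gamma,r,\epsilon)$]
Given an instance that has a rank-one teacher of norm at most $\Gamma$ and divergence at most $\epsilon/12$, find a rank-$r$ adaptation with $\calL\le\epsilon$.
A randomized algorithm must succeed with probability at least $2/3$.
\end{problem}

The output may change all three matrices, and its norm is unrestricted.

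\section{Efficient Case: Convex Training and Random Projection}
\label{sec:upper}

The loss $\calL$ is not convex. The divergence is, and it can be minimized without knowing $P_i^\circ$.

\begin{lemma}[Convex Surrogate]
\label{lem:convex}
There is a convex function $\Phi(\Delta)$, computable from the instance to any precision in polynomial time, such that $\Phi-\calD$ is constant.
\end{lemma}

\begin{theorem}[Efficient Training]
\label{thm:upper}
Suppose that an instance has a teacher, of any rank, with norm at most $\Gamma$ and divergence at most $\epsilon_0$.
\begin{enumerate}[label=(\alph*)]
\item An unrestricted update of $W_Q$ with $\calL\le2\epsilon_0+\epsilon$ can be found in time polynomial in the input length and $\log(1/\epsilon)$.
\item Given $\Gamma$ and $r$, a randomized polynomial-time algorithm finds an update of $W_Q$ of rank at most $r$ with $\E\,\calL\le2\epsilon_0+64\,\Gamma^4/r$.
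\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The updates of norm at most $\Gamma$ form a projection of a semidefinite body.
We minimize $\Phi$ over it and project both factors to $r$ random dimensions.
This adds centered noise of variance $O(\Gamma^4/r)$ to each score.
Appendix~\ref{app:upper} proves the lemma and the theorem.
\end{proof}

\section{Hardness of Sparse Signed Solutions}
\label{sec:signed}

Softmax near the uniform distribution tests linear equations in the scores.
We therefore need a hard problem made of linear equations over $\R$, with no positivity constraints.

A \emph{system} is a finite set of variables with finite alphabets, together with constraints on at most three variables each.
For a set $S$ of variables, $\Sigma_S$ is the set of assignments to $S$.

\begin{definition}[Signed Solution]
A \emph{signed solution of level $k$} is a family $\psi=(\psi_S)_{|S|\le k}$, with $\psi_S\in\R^{\Sigma_S}$, such that:
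\begin{enumerate}[label=(\roman*)]
\item for $S'\subseteq S$, summing $\psi_S$ over the variables of $S\setminus S'$ gives $\psi_{S'}$;
\item $\psi_S(a)=0$ whenever $a$ violates a constraint whose variables all lie in $S$.
\end{enumerate}
The number $\psi_\emptyset$ is the \emph{mass} of $\psi$.
\end{definition}

Signed solutions form a linear space.
A satisfying assignment gives one of mass $1$ in which every $\psi_S$ has a single nonzero entry.
The following property is the opposite extreme.

\begin{definition}[Spreading]
A \emph{view} is a nonempty set of at most three variables.
A system with a distribution on views is \emph{$(\rho,\eta)$-spreading} if every signed solution of level $4$ satisfies
\[
\Pr_V\big[\tail_\rho(\psi_V)\ge\eta\,|\psi_\emptyset|\big]\ge\eta .
\]
\end{definition}

\begin{theorem}[Spreading Systems]
\label{thm:spread}
There is an absolute constant $c_0$ with the following property.
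For every $\alpha\in(0,1)$ there are constants $\rho_0,a_0$ and a randomized algorithm that takes a 3-CNF formula $\phi$ of size $n$ and an integer $\rho\ge\rho_0$.
It outputs a system and a distribution on views, with $|\Sigma_V|\le\rho^{c_0}$ for all $|V|\le3$, such that:
\begin{enumerate}[label=(\alph*)]
\item if $\phi$ is satisfiable, then so is the system;
\item otherwise the system is $(\rho,\rho^{-\alpha})$-spreading with probability at least $0.9$.
\end{enumerate}
The running time is $\rho^{O(1)}$ if $\rho\ge n^{a_0}$, and $n^{O(\log\rho)}$ otherwise.
\end{theorem}

The case $\rho<n^{a_0}$ follows from parallel repetition.
The rest of this section treats $\rho\ge n^{a_0}$ and uses no PCP.

\paragraph{Overview of Our Proof Strategy.}
We check a Subset Sum instance modulo three random primes, adding the numbers along a binary tree.
\begin{enumerate}[leftmargin=4.2em]
\item[\textbf{Step 1.}] Suppose that each partial sum must lie in a short list that depends on a single prime. Then an unsolvable instance fails the check for most triples of primes (Lemma~\ref{lem:list}).
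\item[\textbf{Step 2.}] A sparse signed solution does not directly give such lists, since a value can disappear from a marginal by cancellation. We add hash variables that expose cancelled values (Lemma~\ref{lem:hash}).
\item[\textbf{Step 3.}] From a nearly sparse signed solution we obtain short lists (Lemma~\ref{lem:merge}) and subsets that pass the check (Lemma~\ref{lem:witness}). This contradicts Step~1.
\end{enumerate}

\paragraph{Step 1.}
Reduce $\phi$ to Subset Sum with nonnegative weights $w_1,\dots,w_n$ and target $w^\star$.
Here $n$ is renamed, and is polynomial in the size of $\phi$.
After padding with zeros, $n\ge2$ is a power of two, and $\sum_iw_i$ and $w^\star$ are less than $2^n$.
The \emph{nodes} are the dyadic intervals $I\subseteq[n]$, which form a binary tree.
For $x\in\{0,1\}^n$ put $w_I(x)=\sum_{i\in I}w_ix_i$.
Let $\calP$ be the set of the first $\rho^{12}$ primes.

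Suppose that we have lists $U_{I,y}\subseteq\Z_y$ for all nodes $I$ and all $y\in\calP$.
A \emph{witness} for $\by=(y_1,y_2,y_3)\in\calP^3$ is an $x\in\{0,1\}^n$ such that
\[
w_{[n]}(x)\equiv w^\star \pmod{y_j}
\quad\text{and}\quad
w_I(x)\bmod y_j\in U_{I,y_j}
\qquad\text{for all $I$ and $j$.}
\]

\begin{lemma}[Short Lists Give Few Witnesses]
\label{lem:list}
Suppose that no subset sums to $w^\star$, that $\rho\ge64n^2$, and that all lists have size at most $\rho^2$.
Then at most a quarter of the triples in $\calP^3$ have a witness.
\end{lemma}

\paragraph{Step 2.}
Let $K=\rho^{72}$.
The primes in $\calP$ are at most $\rho^{24}$, so we can identify each $\Z_{y_1}\times\Z_{y_2}\times\Z_{y_3}$ with a subset of $[K]$.
For $F:[K]^2\to[K]$ and $p\in\R^{[K]^2}$, define $Fp\in\R^K$ by $(Fp)(c)=\sum_{a:F(a)=c}p(a)$.
The next lemma is the $\ell_1$ isometry property of expanders \cite{bgiks}, in the form we need.

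\begin{lemma}[Hashing with Constantly Many Seeds]
\label{lem:hash}
For every $\tau\in(0,1/4]$ there is a constant $D$ such that independent random functions $F_1,\dots,F_D:[K]^2\to[K]$ have the following property with probability $1-O(1/K)$.
For every $p\in\R^{[K]^2}$ with at most $\rho$ nonzero entries,
\begin{equation}
\label{eq:hash}
\Pr_{s\in[D]}\big[\|F_sp\|_1\ge(1-\tau)\|p\|_1\big]\ge1-\tau .
\end{equation}
\end{lemma}

Since $D$ is constant, we can afford a fresh seed on each of logarithmically many levels.
Put $\tau=\alpha/400$ and sample $F_1,\dots,F_D$.
The system has three kinds of variables. Each relation stated below is a constraint.

\begin{itemize}[leftmargin=2.8em]
\item[(V1)] \textbf{Residues.}
For each node $I$ there are variables $H_{I,y}\in\Z_y$ for $y\in\calP$, and $H_{I,\by}\in\Z_{y_1}\times\Z_{y_2}\times\Z_{y_3}$ for $\by\in\calP^3$.
Component $j$ of $H_{I,\by}$ equals $H_{I,y_j}$.
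At a leaf, $H_{\{i\},\by}$ is the residue triple of $0$ or of $w_i$.
At the root, $H_{[n],\by}$ is the residue triple of $w^\star$.
If $I$ has children $I',I''$, then $H_{I,\by}=H_{I',\by}+H_{I'',\by}$.

\item[(V2)] \textbf{Contexts.}
For each $I$, $\by$ and $\bs\in[D]^{\mathrm{depth}(I)}$ there is a variable $C_{I,\by,\bs}\in[K]$.
At the root it equals $1$. For a child $I'$ of $I$,
\[
C_{I',\by,(\bs,s)}=F_s(C_{I,\by,\bs},H_{I,\by}).
\]

\item[(V3)] \textbf{Merged pairs.}
Place the pairs $(C_{I,\by,\bs},H_{I,\by})$ on the leaves of a second complete binary tree, of height $h=\lceil37\log_2\rho\rceil$. Fill unused leaves with repeated pairs.
A vertex of height $i\ge1$ carries one pair of new variables for each $(t_1,\dots,t_i)\in[D]^i$.
This pair equals $(F_{t_i}(G'),F_{t_i}(G''))$, where $G',G''$ are the pairs of the two children for $(t_1,\dots,t_{i-1})$.
\end{itemize}

There are at most $2n\rho^{36}n^{\log_2D}$ pairs to place in (V3). This is at most $\rho^{37}$ when $a_0$ is large.
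The whole system has size $\rho^{O(1)}$.

For $\by\in\calP^3$ and $\bt\in[D]^h$, the \emph{group} of $(\by,\bt)$ consists of the following views.
\begin{itemize}[leftmargin=1.2em]
\item \emph{Tree views} $\{C_{I,\by,\bs},H_{I,\by},H_{I',\by}\}$, for all $I$, all $\bs$ and each child $I'$ of $I$.
\item \emph{Path views} $G_i\cup\{H_{I,y_j}\}$, for all $I$, all $\bs$, $j\in[3]$ and $0\le i\le h$.
Here $G_0=(C_{I,\by,\bs},H_{I,\by})$, and $G_1,\dots,G_h$ are the pairs for the seeds $\bt$ on the path from its leaf to the root of the second tree.
\end{itemize}
A random view is a uniform member of a uniform group.

\paragraph{Step 3.}
Assume \eqref{eq:hash} and fix a signed solution $\psi$ of level $4$ and mass $1$.
Given lists, the \emph{unlisted mass} of $(I,\by,\bs,j)$ is
\[
\sum_{c}\ \sum_{a:\ a_j\notin U_{I,y_j}}\big|\psi(C_{I,\by,\bs}=c,\ H_{I,\by}=a)\big| .
\]
Put $\zeta=\frac12(1-\tau)^h$ and $\theta=1/(7n^2)$.

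\begin{lemma}[Common Lists]
\label{lem:merge}
There are lists $U_{I,y}$ of size at most $\rho/\zeta$ such that the following holds for every $(I,\by,\bs,j)$.
With probability at least $\zeta/2$ over $\bt$, the tails of its $h+1$ path views add up to at least $\zeta^2/2$ times its unlisted mass.
\end{lemma}

\begin{lemma}[Finding a Witness]
\label{lem:witness}
Fix any lists and a triple $\by$.
If all unlisted masses for $\by$ and the tails of all tree views for $\by$ are at most $\theta$, then $\by$ has a witness.
\end{lemma}

Appendix~\ref{app:signed} proves the four lemmas and Theorem~\ref{thm:spread}.

\section{Norm-Based Phase Transition in the Rank}
\label{sec:lower}

\begin{theorem}[Main Result: Hardness Below the Threshold]
\label{thm:lower}
Fix $\delta\in(0,1)$ and $b\ge1$. There are constants $r_0,a_1$ and a randomized algorithm with the following property.
It takes a 3-CNF formula $\phi$ of size $n$, an integer $r\ge r_0$, a rational $\Gamma>0$ and an even $L$.
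It outputs an instance with $W_K^\star=W_V^\star=I$, with pretrained scores at most $\Gamma^2$ in absolute value, and with pretrained loss at most $1$, such that:
\begin{enumerate}[label=(\alph*)]
\item if $\phi$ is satisfiable, there is a rank-one teacher of norm at most $\Gamma$ and divergence at most $\Gamma^4r^{-b}$;
\item otherwise, with probability at least $2/3$, every rank-$r$ adaptation has
\[
\calL\ \ge\ (1-\delta)\tanh^2\big(\Gamma^2r^{-1/2-\delta}\big).
\]
\end{enumerate}
The numbers $d$ and $N$ are $r^{O(1)}$ if $r\ge n^{a_1}$, and $n^{O(\log r)}$ otherwise.
The running time is polynomial in this bound, in $L$, and in the bit length of $\Gamma$.
\end{theorem}

\paragraph{Overview of Our Proof Strategy.}
A diagonal matrix with $2r$ entries of size about $1/r$ has Frobenius distance about $r^{-1/2}$ from the matrices of rank $r$.
This is the error that the random projection makes, and we force it on every adapter.
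\begin{enumerate}[leftmargin=4.2em]
\item[\textbf{Step 1.}] Joining several views produces such a diagonal (Lemma~\ref{lem:flat}).
\item[\textbf{Step 2.}] We design tokens whose scores compare this diagonal with a low-rank matrix.
\item[\textbf{Step 3.}] The resulting error appears in almost every score (Lemma~\ref{lem:score}), and an adapter on $W_V$ cannot hide it.
\end{enumerate}

We may assume that $\delta$ is rational. Put
\[
\alpha=\delta/20,\qquad \ell=\lceil c_0/\alpha\rceil,\qquad k=\lceil b/\alpha\rceil,\qquad R=\rho^\ell,
\]
where $\rho$ is the least integer with $R^{1-2\alpha}\ge8r$.
For large $r$ we have $r\le R\le r^{1+3\alpha}$.
Apply Theorem~\ref{thm:spread} to $\phi$ with these $\alpha$ and $\rho$.

\paragraph{Step 1.}
A random \emph{block} is a union of $j$ independent random views, where $j$ is uniform in $[\ell]$.

\begin{lemma}[Flat Blocks]
\label{lem:flat}
Suppose that the system is $(\rho,\rho^{-\alpha})$-spreading and that $\rho$ is large.
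Let $\psi$ be a signed solution of level at least $3\ell+4$ with nonzero mass.
With probability at least $R^{-2\alpha}$ over a block $S$, the vector $\psi_S$ has at least $R^{1-2\alpha}$ entries of absolute value at least $R^{-1-3\alpha}|\psi_\emptyset|$.
\end{lemma}

\paragraph{Step 2.}
Let $\calF=\bigoplus_{|S|\le3\ell k+4}\R^{\Sigma_S}$, with orthonormal basis vectors $[S{=}a]$.
Write $\one$ for the basis vector of $S=\emptyset$.
Define the product $[S{=}a][S'{=}a']$ to be $[S\cup S'=a\cup a']$ if $a$ and $a'$ agree on $S\cap S'$, and $0$ otherwise.
Extend it bilinearly. All products below stay inside $\calF$.
Let $\Pi$ be the orthogonal projection of $\calF$ onto the subspace of signed solutions.
It is rational and is computed by Gaussian elimination.

Let $m$ be the least perfect square with $m\ge r/\alpha$.
Put $J=\lceil R^{3\alpha}\rceil$ and $\gamma=1/\lceil R^\alpha J\rceil$.
A random sequence with \emph{label} $i\in[m]$ is generated as follows.
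``Uniform in $[-1,1]$'' refers to the fine grid of Lemma~\ref{lem:anti}.

\begin{itemize}[leftmargin=2.8em]
\item[(D1)] Draw independent blocks $S_1,\dots,S_J$ and independent uniform numbers $z_{j,a}\in[-1,1]$. Put
\[
\xi=\gamma\sum_{j\in[J]}\sum_{a\in\Sigma_{S_j}}z_{j,a}[S_j{=}a].
\]
\item[(D2)] Draw uniform $v,v'\in[-1,1]^m$ and put $c=\langle v,v'\rangle/\sqrt m$. If $|c|>1/\alpha$, reset $v'=0$ and $c=0$.
\item[(D3)] Draw $t\in[0,1]$, $\lambda\in[1,2]$ and $\mu\in[1-2\alpha,1-\alpha]$ independently, each uniformly from a fixed set of $\lceil(2k+4)/\alpha\rceil$ rationals. Put
\[
f=\one+t\xi,\qquad g=\sum_{e=0}^{k-1}(-t\xi)^e .
\]
\item[(D4)] In $\R^d=\calF\oplus\calF\oplus\R^m\oplus\R^m\oplus\R^m$ put
\[
x=\big(\omega\lambda f,\ 0,\ \omega\lambda^2v,\ 0,\ 0\big),\qquad
\kappa=\Big(0,\ \frac{\omega c}{\lambda}\,\Pi g,\ 0,\ \frac{\omega v'}{\lambda^2\sqrt m},\ \mu e_i\Big),
\]
where $e_i$ is the $i$-th unit vector.
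The sequence has $L/2$ tokens $x+\kappa$ and $L/2$ tokens $x-\kappa$. Every target row is $x$.
\end{itemize}
Here $\omega$ is a fixed inverse polynomial in $d$, small enough that every possible token has norm at most $1$.
The data set consists of $N/m=O(d^3)$ independent sequences for each label.
The matrices $P^\circ$ are uniform.

Let $\Lambda=\alpha^2\Gamma^2/4$.
The matrix $W_Q^\star$ equals $-\Lambda\omega^{-2}I_m$ in block $(3,4)$ and is zero elsewhere.
We take $W_K^\star=W_V^\star=I$ and $M_0=2\Lambda\omega^{-2}d$.

For $W=W_QW_K^\top$, the output of the head at the token $x\pm\kappa$ is
\begin{equation}
\label{eq:output}
(x+\kappa\tanh\Theta_\pm)^\top W_V,\qquad\text{where }\ \Theta_\pm=(x\pm\kappa)^\top W\kappa .
\end{equation}
The element $g$ is a truncated series for $1/f$.
A satisfying assignment evaluates $fg$ to almost $1$, which cancels the pretrained score and makes $\Theta_\pm$ almost zero.

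\paragraph{Step 3.}
If the system is spreading, no update of small rank achieves this cancellation.

\begin{lemma}[Most Scores Are Wrong]
\label{lem:score}
Suppose that the system is $(\rho,\rho^{-\alpha})$-spreading and that $r$ is large.
For every $W$ with $\rank(W-W_Q^\star)\le2r$, every label and either sign, a random sequence satisfies
\[
\Pr\big[\,|\Theta_\pm|\ge\Gamma^2r^{-1/2-\delta}\,\big]\ge1-5\alpha .
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Because of $\Pi$, one row of $W$ defines an exact signed solution $\psi$.
Regard $\Theta_\pm$ as a function of $t,\lambda,\mu$.
If $\psi$ has small mass, the constant term is large, because $W_Q^\star$ has rank much larger than $r$.
Otherwise the coefficient of $t^2$ is a quadratic form in $z$ that compares $\diag(\psi_{S_j})$ with a matrix of rank $4r$, and Lemma~\ref{lem:flat} applies.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together locate the transition.

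\begin{corollary}[Sharp Rank Threshold]
\label{cor:phase}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $r\ge384\,\Gamma^4/\epsilon$, then $\Fit(\Gamma,r,\epsilon)$ is solvable in randomized polynomial time.
\item Fix $\delta\in(0,1)$. Let $\Gamma=\Gamma(r)$ and $\epsilon=\epsilon(r)\le1-\delta$ be positive rationals, computable in time $r^{O(1)}$, with $r^{1+\delta}\le\Gamma^4/\epsilon$.
Unless $\mathsf{NP}=\mathsf{RP}$, the problem $\Fit(\Gamma,r,\epsilon)$ is not solvable in randomized polynomial time.
This holds for each sufficiently large fixed $r$. It also holds on instances with $r\ge d^{\Omega(1)}$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:lower} contains the proofs for this section.

\begin{remark}[Narrow Heads]
Suppose that $W_Q,W_K\in\R^{d\times d_h}$, as in multi-head models.
Our pretrained score matrix has rank $m=O(r)$, so it fits in a head of width $d_h=m+1$ with one unused column.
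Rank-one adapters on $W_Q$ and $W_K$ can write the teacher into that column.
The proof of Theorem~\ref{thm:lower}(b) is unchanged.
So hardness persists up to rank $\Omega(d_h)$, a constant fraction of full rank.
On the same data, full fine-tuning reaches loss zero by setting $W_Q=0$.
\end{remark}

\section{Discussion and Concluding Remarks}
\label{sec:conclusion}

The rank needed to represent an adaptation can be far smaller than the rank needed to find one.
For an attention head with a rank-one teacher, the second quantity is $(\Gamma^4/\epsilon)^{1\pm o(1)}$ in the worst case.
The difficulty is caused by the rank constraint, since full fine-tuning solves the same class of instances in polynomial time.

\begin{remark}[Consequences for LoRA Methods]
The lower bound concerns only the output of an algorithm.
It therefore covers every optimizer and initialization, including methods that fine-tune fully and compress afterwards.
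It holds for every even sequence length, including $L=2$, so faster attention gradients do not remove it.
Norm control helps by a known amount: halving $\Gamma$ divides the sufficient rank by $16$, and the exponent $4$ cannot be improved.
\end{remark}

\paragraph{Limitations.}
The results are worst-case statements about one head.
The algorithm assumes that the teacher changes only the attention pattern.
In the hard instances $d$ is at least a polynomial in $r$ whose degree depends on $\delta$.
So we do not settle the threshold when $r$ is close to the model width, and we do not cover $d=O(\log L)$.
For ranks between constant and polynomial our reduction takes quasi-polynomial time.
The reduction is randomized, and a factor $r^{o(1)}$ remains between the two bounds.

\paragraph{Related Works.}
See Appendix~\ref{app:related}.

\begin{thebibliography}{99}\small
\bibitem{as23} J.~Alman and Z.~Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.
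\bibitem{as24} J.~Alman and Z.~Song. The fine-grained complexity of gradient computation for training large language models. \emph{NeurIPS}, 2024.
\bibitem{abss} S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem{ahw} P.~Auer, M.~Herbster and M.~Warmuth. Exponentially many local minima for single neurons. \emph{NeurIPS}, 1995.
\bibitem{bgiks} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton}, 2008.
\bibitem{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
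\bibitem{ch25} D.~Chawin and I.~Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.
\bibitem{cp26} G.~Conangla Planes. How much rank does LoRA need? Rank-error bounds for transformer attention. arXiv:2608.26052, 2026.
\bibitem{dkrs} I.~Dinur, G.~Kindler, R.~Raz and S.~Safra. Approximating CVP to within almost-polynomial factors is NP-hard. \emph{Combinatorica}, 2003.
\bibitem{gnprs} A.~Gilbert, H.~Ngo, E.~Porat, A.~Rudra and M.~Strauss. $\ell_2/\ell_2$-foreach sparse recovery with low risk. \emph{ICALP}, 2013.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{grt26} V.~Guruswami, X.~Ren and S.~Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.
\bibitem{hmrw} M.~Hardt, R.~Meka, P.~Raghavendra and B.~Weitz. Computational limits for matrix completion. \emph{COLT}, 2014.
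\bibitem{lora} E.~J. Hu, Y.~Shen, P.~Wallis, Z.~Allen-Zhu, Y.~Li, S.~Wang, L.~Wang and W.~Chen. LoRA: low-rank adaptation of large language models. \emph{ICLR}, 2022.
\bibitem{hu25} J.~Y.-C. Hu, M.~Su, E.-J. Kuo, Z.~Song and H.~Liu. Computational limits of low-rank adaptation (LoRA) fine-tuning for transformer models. \emph{ICLR}, 2025. arXiv:2406.03136.
\bibitem{jlr} U.~Jang, J.~D. Lee and E.~K. Ryu. LoRA training in the NTK regime has no spurious local minima. \emph{ICML}, 2024.
\bibitem{jl} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 1984.
\bibitem{kr} R.~M. Karp and M.~O. Rabin. Efficient randomized pattern-matching algorithms. \emph{IBM J. Res. Dev.}, 1987.
\bibitem{ks} S.~Khot and R.~Saket. On hardness of learning intersection of two halfspaces. \emph{STOC}, 2008.
\bibitem{merkle} R.~C. Merkle. A digital signature based on a conventional encryption function. \emph{CRYPTO}, 1987.
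\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem{sa} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 1990.
\bibitem{ss} N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{vc} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 1971.
\bibitem{zl} Y.~Zeng and K.~Lee. The expressive power of low-rank adaptation. \emph{ICLR}, 2024.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Related Works}
\label{app:related}

\paragraph{Theory of LoRA.}
Hu et al.\ \cite{hu25} treat the cost of one gradient, building on Alman and Song \cite{as23,as24}.
Zeng and Lee \cite{zl} and Conangla Planes \cite{cp26} bound the rank needed to represent a target model. In our instances that rank is one.
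Jang, Lee and Ryu \cite{jlr} show that extra rank removes spurious local minima in the kernel regime.
Theorem~\ref{thm:lower} shows that, for attention, every efficient method needs extra rank in the worst case.

\paragraph{Hardness of Low-Rank Problems.}
Hardt, Meka, Raghavendra and Weitz \cite{hmrw} study matrix completion when both the rank and the entries may be relaxed.
Chawin and Haviv \cite{ch25} prove NP-hardness for each large constant planted rank $k$ and each entrywise error $\varepsilon\in[2^{-O(k)},1/7]$, even when the rank may grow by a factor of order $1/(\varepsilon^2\log(1/\varepsilon))$.
Their measurements are single entries, which are more restricted than ours, so neither result contains the other.
Guruswami, Ren and Tang \cite{grt26} use moment matrices to separate rank one from higher rank under exact constraints over finite fields.
Their gap is any constant under $\mathsf P\ne\mathsf{NP}$, and almost polynomial under stronger assumptions.
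These results do not bound an average loss.

\paragraph{Sources of the Techniques.}
The surrogate $\Phi$ is a matching loss in the sense of \cite{ahw}.
Our relaxation is a form of the max-norm \cite{ss}, and it is rounded by a Johnson--Lindenstrauss projection \cite{jl}.
Signed solutions are the Sherali--Adams relaxation \cite{sa} without positivity.
Signed combinations of local assignments appear in hardness proofs for lattices and linear systems \cite{abss,dkrs}, and the Label Cover argument in Appendix~\ref{app:spread} follows \cite{abss}.
Section~\ref{sec:signed} uses prime fingerprints \cite{kr}, hash trees \cite{merkle} and expander sketches \cite{bgiks}.
List recovery along a tree has been used in sparse recovery \cite{gnprs}.
Enforcing equations by the projection $\Pi$ is folding over the reals \cite{ks}.
To our knowledge, the use of contexts and merged pairs to control cancellation is new, as is the tight conversion to a training loss.

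\section{Proofs of Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:convex}}

Let $x_{ij}$ be row $j$ of $X_i$, written as a column, and put $k_{il}=W_K^{\star\top}x_{il}$.
The scores $s_{ijl}=x_{ij}^\top(W_Q^\star+\Delta)k_{il}$ are affine in $\Delta$. Define
\[
\Phi(\Delta)=\frac1{NL}\sum_{i,j}\Big(\log\sum_le^{s_{ijl}}-\sum_lP_i^\circ[j,l]\,s_{ijl}\Big).
\]
This function is convex. It equals $\calD(\Delta)$ plus the average entropy of the rows of the $P_i^\circ$.
It depends on $P_i^\circ$ only through $P_i^\circ X_i=Y_i(W_V^\star)^{-1}$, which is known. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the ellipsoid method \cite{gls}.
It minimizes a convex function to additive error $\epsilon$ over a convex body with a separation oracle and known inner and outer balls.
Its running time is polynomial in the input length and $\log(1/\epsilon)$.

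\paragraph{Part (a).}
Minimize $\Phi$ to error $\epsilon/2$ over the ball $\|\Delta\|_F\le M_0$, which contains the teacher. Then apply \eqref{eq:pinsker}.

\paragraph{Part (b).}
If $r\ge d$, use part (a).
If $r<4\Gamma^2$, then $64\Gamma^4/r\ge4$. The zero update has loss at most $4$, so we output it.
Assume now that $4\Gamma^2\le r<d$.

Minimize $\Phi(\Delta)$, to error $\Gamma^4/r$, over the matrices
\[
Z=\begin{pmatrix}Z_1&\Delta\\ \Delta^\top&Z_2\end{pmatrix}\succeq0
\quad\text{with}\quad
\tr Z\le M_0,\quad x_{ij}^\top Z_1x_{ij}\le\Gamma^2,\quad k_{ij}^\top Z_2k_{ij}\le\Gamma^2\quad\text{for all }i,j .
\]
This body contains a ball around a small multiple of the identity.
It also contains the point $Z_1=BB^\top$, $Z_2=A^\top A$, $\Delta=BA$ given by the teacher.
Factoring the solution gives matrices $\hat B,\hat A^\top\in\R^{d\times2d}$ of norm at most $\Gamma$ with $\calD(\hat B\hat A)\le\epsilon_0+\Gamma^4/r$.

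Let $G\in\R^{2d\times r}$ have independent $N(0,1/r)$ entries. Output the factors $\hat BG$ and $G^\top\hat A$.
A score changes by $\chi=p^\top(GG^\top-I)q$, where $\|p\|,\|q\|\le\Gamma$.
The matrix $(pq^\top+qp^\top)/2$ has at most two nonzero eigenvalues $\lambda_1,\lambda_2$, and $|\lambda_1|+|\lambda_2|\le\Gamma^2$.
So $\chi$ is distributed as
\[
\frac1r\sum_{e=1}^r\big(\lambda_1(z_e^2-1)+\lambda_2(z_e'^2-1)\big)
\]
with independent standard Gaussians $z_e,z_e'$.
We have $\E e^{t(z^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. Hence $\E\chi=0$ and $\E e^\chi\le e^{2\Gamma^4/r}$.

By Jensen's inequality, each log-sum-exp term of $\Phi$ grows by at most $2\Gamma^4/r$ in expectation.
The linear terms do not change in expectation.
So the output has $\E\calD\le\epsilon_0+3\Gamma^4/r$, and \eqref{eq:pinsker} gives $\E\calL\le2\epsilon_0+6\Gamma^4/r$.
The remaining slack covers computing the factorization and the Gaussians to polynomially many bits. \qed

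\section{Proofs of Section~\ref{sec:signed}}
\label{app:signed}

\subsection{Proof of Lemma~\ref{lem:list}}

Replace each root list $U_{[n],y}$ by $\{w^\star\bmod y\}$. Every witness remains a witness.
Put $q=|\calP|=\rho^{12}$, $\beta=1/(32n\rho^4)$ and $T=2\rho^2/\beta=64n\rho^6$.
Call an integer $z\in[0,2^n)$ \emph{popular at $I$} if $z\bmod y\in U_{I,y}$ for at least $\beta q$ primes $y\in\calP$.
Note that two distinct integers in this range are congruent modulo fewer than $n$ primes.

We claim that fewer than $T$ integers are popular at $I$.
Each popular $z$ gives at least $\beta q$ pairs $(y,z\bmod y)$ with $z\bmod y\in U_{I,y}$, and two integers share fewer than $n$ pairs.
So $T$ popular integers would give at least
\[
T\beta q-T^2n/2=2\rho^2q-2048\,n^3q>\rho^2q
\]
distinct pairs. But the lists at $I$ contain at most $\rho^2q$ pairs in total. This proves the claim.

Since $\beta q>n$, only $w^\star$ is popular at the root.
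Let $x$ be a witness for $\by$. Then $w_{[n]}(x)\ne w^\star$, so there is a lowest node $I$ at which $z=w_I(x)$ is not popular.
Either $I$ is a leaf $\{i\}$ and $z\in\{0,w_i\}$, or $z$ is a sum of two integers that are popular at the children of $I$.
Hence $(I,z)$ lies in a set of at most $2nT^2$ unpopular pairs, and this set does not depend on $\by$.
For each such pair, the probability that $z\bmod y_j\in U_{I,y_j}$ for $j=1,2,3$ is less than $\beta^3$.
The union bound gives $2nT^2\beta^3=8n\rho^4\beta=1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:hash}}

Put $\tau'=\tau^2/2$ and $D=\lceil8/\tau'\rceil$.
Fix $T\subseteq[K]^2$ of size $j\le\rho$, and reveal the $jD$ values $F_s(a)$, $a\in T$, one at a time.
Each repeats an earlier value of the same function with conditional probability at most $\rho/K\le K^{-1/2}$.
So there are at least $\tau'jD$ repeats with probability at most $2^{jD}K^{-4j}$.
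There are at most $K^{2j}$ sets of size $j$. Summing over $j$, with probability $1-O(1/K)$ we have
\begin{equation}
\label{eq:expand}
\E_s|F_s(T)|\ge(1-\tau')|T|\qquad\text{whenever }|T|\le\rho .
\end{equation}

Assume \eqref{eq:expand}, and order the support of $p$ by decreasing absolute value.
Say that a point \emph{collides} under $s$ if an earlier point has the same image under $F_s$.
The deficit $\|p\|_1-\|F_sp\|_1$ is nonnegative, and it is at most twice the total absolute value of the colliding entries.
By \eqref{eq:expand}, the first $j$ points include at most $\tau'j$ colliding points on average, for every $j$.
Summation by parts shows that the colliding entries have average total absolute value at most $\tau'\|p\|_1$.
So the average deficit is at most $\tau^2\|p\|_1$, and Markov's inequality gives \eqref{eq:hash}. \qed

\subsection{Proof of Lemma~\ref{lem:merge}}

Fix $I$ and $y$, and write $H=H_{I,y}$.
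For a pair $G$ of the second tree and $a\in\Z_y$, the \emph{slice} $a$ of $\psi_{G\cup\{H\}}$ consists of the entries with $H=a$.
Let $m_G(a)$ be its $\ell_1$ norm.
Let $e_G(a)$ be the $\ell_1$ norm of the part of the slice outside the head of $\psi_{G\cup\{H\}}$.
Then $\sum_ae_G(a)=\tail_\rho(\psi_{G\cup\{H\}})$.

The root pair $G_h$ depends only on $\bt$.
Let $U_{I,y}$ be the set of all $a$ whose slice meets the head of $\psi_{G_h\cup\{H\}}$ with probability at least $\zeta$ over $\bt$.
A head meets at most $\rho$ slices, so $|U_{I,y}|\le\rho/\zeta$.

Now fix $(I,\by,\bs,j)$ with $y_j=y$, and let $G_0,\dots,G_h$ be its path.
Write $m_i=m_{G_i}$ and $e_i=e_{G_i}$.
Component $j$ of $H_{I,\by}$ is constrained to equal $H$. So the unlisted mass is
\[
\bar m=\sum_{a\notin U_{I,y}}m_0(a).
\]

Fix $a\notin U_{I,y}$. The pair $G_i$ depends only on $t_1,\dots,t_i$.
One variable of $G_{i+1}$ is constrained to equal $F_{t_{i+1}}(G_i)$.
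Consider the four variables consisting of this one, $G_i$ and $H$.
By consistency on this set, applying $F_{t_{i+1}}$ to slice $a$ for $G_i$ gives a marginal of slice $a$ for $G_{i+1}$.
Taking a marginal does not increase the $\ell_1$ norm.
Apply \eqref{eq:hash} to the part of the slice inside the head.
With probability at least $1-\tau$, conditionally on $t_1,\dots,t_i$, we get
\[
m_{i+1}(a)\ \ge\ (1-\tau)\big(m_i(a)-e_i(a)\big)-e_i(a)\ \ge\ (1-\tau)m_i(a)-2e_i(a).
\]
All $h$ of these inequalities hold with probability at least $(1-\tau)^h=2\zeta$.
Since $a\notin U_{I,y}$, we also have $m_h(a)=e_h(a)$ except with probability less than $\zeta$.
So with probability at least $\zeta$ we have $e_h(a)\ge2\zeta m_0(a)-2\sum_{i<h}e_i(a)$, and therefore
\begin{equation}
\label{eq:charge}
\sum_{i=0}^he_i(a)\ge\zeta\,m_0(a).
\end{equation}

Consider the sum of $m_0(a)$ over those $a\notin U_{I,y}$ that satisfy \eqref{eq:charge}.
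This random variable lies in $[0,\bar m]$ and has mean at least $\zeta\bar m$.
So it is at least $\zeta\bar m/2$ with probability at least $\zeta/2$.
On that event, summing \eqref{eq:charge} shows that the tails of the path views add up to at least $\zeta^2\bar m/2$. \qed

\subsection{Proof of Lemma~\ref{lem:witness}}

We drop $\by$ from the notation.
A value $a$ of $H_I$ is \emph{listed} if $a_j\in U_{I,y_j}$ for $j=1,2,3$.
At a leaf $\{i\}$, a value is \emph{good} if it is listed and is the residue triple of $0$ or $w_i$.
At an internal node, a value is good if it is listed and is a sum of good values of the two children.
All other values are \emph{bad}.
It suffices to show that the residue triple of $w^\star$ is good at the root, since unfolding the definition then gives a witness.
Put
\[
\beta_I=\max_{\bs}\ \sum_c\sum_{a\text{ bad}}\big|\psi(C_{I,\bs}=c,\ H_I=a)\big| .
\]

Values that are not listed contribute at most $3\theta$ to this sum.
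At a leaf, the other bad values violate a constraint and contribute nothing. So $\beta_I\le3\theta$ at leaves.

Let $I$ have children $I',I''$. Fix $\bs$ and write $C=C_{I,\bs}$.
For a value $a'$ of $H_{I'}$, define a vector $p_{a'}$ by
\[
p_{a'}(c,a)=\psi(C=c,\ H_I=a,\ H_{I'}=a').
\]
Define $p_{a''}$ for values $a''$ of $H_{I''}$ in the same way.
On the set $\{C,H_I,H_{I'},H_{I''}\}$, the solution $\psi$ is supported on $a=a'+a''$.
So its entry at such a point equals both $p_{a'}(c,a)$ and $p_{a''}(c,a)$.
If $a$ is listed and bad, then $a'$ or $a''$ is bad. Therefore
\begin{equation}
\label{eq:split}
\sum_c\sum_{a\text{ bad}}|\psi(C=c,H_I=a)|\ \le\ 3\theta+\sum_{a'\text{ bad}}\|p_{a'}\|_1+\sum_{a''\text{ bad}}\|p_{a''}\|_1 .
\end{equation}

Let $e(a')$ be the $\ell_1$ norm of the part of $p_{a'}$ outside the head of the tree view $\{C,H_I,H_{I'}\}$.
Then $\sum_{a'}e(a')\le\theta$.
Since $(1-\tau)^2\ge1/2$, property \eqref{eq:hash} gives
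\[
\E_s\|F_sp_{a'}\|_1\ge\tfrac12\big(\|p_{a'}\|_1-e(a')\big)-e(a').
\]
By the constraint in (V2), $(F_sp_{a'})(c')=\psi(C_{I',(\bs,s)}=c',\ H_{I'}=a')$.
Summing over bad $a'$ gives $\sum_{a'\text{ bad}}\|p_{a'}\|_1\le2\beta_{I'}+3\theta$.
The same bound holds for $I''$. Now \eqref{eq:split} yields
\[
\beta_I+3\theta\le4\max\{\beta_{I'}+3\theta,\ \beta_{I''}+3\theta\}.
\]

The tree has height $\log_2n$, so $\beta_{[n]}\le6\theta n^2<1$.
At the root, the constraints put the entire mass $1$ on the context $1$ and the residue triple of $w^\star$.
Hence that triple is good. \qed

\subsection{Proof of Theorem~\ref{thm:spread}}
\label{app:spread}

\paragraph{The Case $\rho\ge n^{a_0}$.}
We use the system (V1)--(V3). Every view has at most $K^3=\rho^{216}$ assignments.
A subset with sum $w^\star$ determines values for all variables that satisfy all constraints. This proves (a).

For (b), assume \eqref{eq:hash}, which holds with probability at least $0.9$ for large $\rho$.
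The spreading condition is trivial for mass zero, so by scaling we may assume $\psi_\emptyset=1$.
Since $h\le40\log_2\rho$ and $1-\tau\ge2^{-2\tau}$, we have $2\zeta\ge\rho^{-\alpha/5}$.
So the lists of Lemma~\ref{lem:merge} have size at most $\rho^2$.
By Lemma~\ref{lem:list}, at least three quarters of the triples have no witness.

Fix such a triple $\by$. By Lemma~\ref{lem:witness}, either a tree view has tail greater than $\theta$, or some unlisted mass exceeds $\theta$.
In the second case apply Lemma~\ref{lem:merge}.
In both cases, with probability at least $\zeta/2$ over $\bt$, the group of $(\by,\bt)$ contains a view with tail at least $\zeta^2\theta/(2h+2)$.

A group has at most $2n^{1+\log_2D}(3h+5)$ views.
The constant $D$ depends only on $\alpha$.
So for large $a_0$, both the group size and $(2h+2)/\theta$ are at most $\rho^{\alpha/5}$.
Hence a random view has tail at least $\frac14\rho^{-3\alpha/5}$ with probability at least $\frac3{16}\rho^{-2\alpha/5}$.
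Both numbers exceed $\rho^{-\alpha}$ for large $\rho$.

\paragraph{The Case $\rho<n^{a_0}$.}
We use the PCP theorem with parallel repetition \cite{almss,raz}.
In time $n^{O(\log\rho)}$ it produces a bipartite graph with label sets of size $\rho^{O(1)}$ and a projection constraint $\pi_{uv}(a_u)=a_v$ on each edge.
If $\phi$ is satisfiable, some labeling satisfies every edge.
Otherwise every labeling satisfies at most a fraction $1/(2\rho^2)$ of the edges.
Take this as the system. A random view is a random endpoint of a random edge.

Suppose that $\phi$ is unsatisfiable, that $\psi_\emptyset=1$, and that a random view has tail at least $1/4$ with probability less than $1/4$.
Then more than half of the edges $uv$ have both tails below $1/4$.
Let $U_u$ and $U_v$ be the labels in the two heads. For such an edge,
\[
\sum_{a:\ \pi_{uv}(a)\in U_v}\psi_u(a)=\sum_{a'\in U_v}\psi_v(a')>\frac34 .
\]
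Labels outside $U_u$ contribute less than $1/4$ to the left side, so some $a\in U_u$ has $\pi_{uv}(a)\in U_v$.
Choosing each label uniformly from its head then satisfies more than a fraction $1/(2\rho^2)$ of the edges in expectation, a contradiction.
So the system is $(\rho,1/4)$-spreading, and $1/4\ge\rho^{-\alpha}$ for large $\rho$. \qed

\section{Proofs of Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:flat}}

We may assume $\psi_\emptyset=1$.
Put $\eta=\rho^{-\alpha}$, $K_0=\rho^{c_0}\le R^\alpha$ and $\eta'=\eta/\ln K_0$.

For an assignment $a$ to a set $T$ of at most $3\ell$ variables, define $\psi^a_S(a')=\psi_{S\cup T}(a\cup a')$, with value $0$ if $a$ and $a'$ disagree.
Then $\psi^a$ is a signed solution of level $4$ and mass $\psi_T(a)$.
Say that a view $V$ \emph{splits} $a$ if $\tail_\rho(\psi^a_V)\ge\eta|\psi_T(a)|$.
A random view does so with probability at least $\eta$.
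In that case there is an integer $q\in(\rho,K_0]$ such that the $q$ largest entries of $\psi^a_V$ all have absolute value at least $\eta'|\psi_T(a)|/q$.
Indeed, otherwise the tail would be less than $\eta'|\psi_T(a)|\sum_{2\le q\le K_0}1/q\le\eta|\psi_T(a)|$.

Draw independent views $V_1,\dots,V_\ell$ and put $T_j=V_1\cup\dots\cup V_j$.
We maintain a set of \emph{active} assignments with weights.
Initially the empty assignment is active, with weight $1$.
At time $j$, consider each active assignment $a$ to $T_{j-1}$, of weight $w$.
If $V_j$ does not split $a$, discard $a$.
Otherwise replace $a$ by the $q$ extensions found above, each with weight $w/q$.
These are declared \emph{finished at time $j$} if $w/q\le1/R$, and they stay active otherwise.

By induction, an assignment $a$ created at time $j$ with weight $w$ has $|\psi_{T_j}(a)|\ge\eta'^jw$.
A finished assignment has weight in $(1/(RK_0),1/R]$. So for large $\rho$ its entry has absolute value at least
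\[
\frac{\eta'^\ell}{RK_0}\ge R^{-1-2\alpha}(\ln K_0)^{-\ell}\ge R^{-1-3\alpha}.
\]

Each split divides the weight by more than $\rho$, so nothing is active after time $\ell$.
The total weight of active and finished assignments is at most $1$, and each step keeps at least a fraction $\eta$ of it in expectation.
So for uniform $j\in[\ell]$, the weight finished at time $j$ has mean at least $\eta^\ell/\ell\ge2R^{-2\alpha}$.
It is therefore at least $R^{-2\alpha}$ with probability at least $R^{-2\alpha}$.
On that event, at least $R^{1-2\alpha}$ distinct assignments to the block $T_j$ are finished. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

We need two standard anti-concentration facts.

\begin{lemma}
\label{lem:anti}
For every $\alpha>0$ there is $c_\alpha>0$ with the following property.
Divide $[-1,1]$ into equal intervals of length at most $c_\alpha/q$.
Let $z\in\R^q$ have independent coordinates, each uniform on the midpoints of these intervals.
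Then every symmetric $Q\in\R^{q\times q}$ satisfies $\Pr[\,|z^\top Qz|<c_\alpha\|Q\|_F]\le\alpha$.
\end{lemma}
\begin{proof}
First let $z$ be uniform in the solid cube. Then
\[
\mathrm{Var}(z^\top Qz)=\tfrac4{45}\sum_iQ_{ii}^2+\tfrac29\sum_{i\ne j}Q_{ij}^2\ge\tfrac4{45}\|Q\|_F^2 .
\]
The Carbery--Wright inequality \cite{cw} states that a nonzero polynomial $P$ of degree two, under the uniform measure on a convex body, satisfies $\Pr[\,|P|\le\varepsilon(\E P^2)^{1/2}]=O(\sqrt\varepsilon)$ with an absolute constant.
So $\Pr[\,|z^\top Qz|<3c_\alpha\|Q\|_F]\le\alpha$ for small $c_\alpha$.
Rounding $z$ to the midpoints $z'$ changes the form by at most $\|Q\|_F\|z-z'\|\,\|z+z'\|\le2c_\alpha\|Q\|_F$.
\end{proof}

In (D1) and (D2) we use intervals of length at most $c_\alpha/(Jd)$, which suffices for both $z$ and $(v,v')$.
A bilinear form $v^\top Mv'$ is a quadratic form in $(v,v')$ whose symmetric matrix has Frobenius norm $\|M\|_F/\sqrt2$.
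So the lemma applies to it too.

\begin{lemma}
\label{lem:grid}
Let $\mathcal G$ be a product of three sets of $q$ real numbers, and let $k'<q$.
There is $c'>0$, depending only on $\mathcal G$ and $k'$, with the following property.
If a polynomial $P$ of total degree at most $k'$ has a coefficient of absolute value $w$, then $|P|\ge c'w$ on all but a fraction $k'/q$ of $\mathcal G$.
\end{lemma}
\begin{proof}
Let $T\subseteq\mathcal G$ have density greater than $k'/q$.
By the Schwartz--Zippel lemma, $\max_T|P|$ is a norm on the polynomials of degree at most $k'$.
So it is at least a positive constant times the largest coefficient.
Let $c'$ be the least of these finitely many constants.
Then the set on which $|P|<c'w$ cannot be such a $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Implicit constants depend only on $\delta$ and $b$.
Before the reset in (D2) we have $\E c^2\le1$, so the reset occurs with probability at most $\alpha^2\le\alpha$.
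We analyze the process without it and add $\alpha$ to the failure probability.

Write $W=W_Q^\star+\Lambda\omega^{-2}Z$, where $\rank Z\le2r$.
Let $M$ and $M'$ be the blocks $(1,2)$ and $(3,4)$ of $Z$.
Define $\psi=\Pi M^\top\one$.
This is a signed solution, and it does not depend on the random sequence.

Fix the choices in (D1) and (D2), and expand $\Theta_\pm$ in powers of $\lambda$ and $\mu$.
The monomials that occur in $\kappa^\top W\kappa$ all contain $\mu$ or a negative power of $\lambda$.
So the part of $\Theta_\pm$ that is free of $\lambda$ and $\mu$ comes from $x^\top W\kappa$, and it equals
\[
\Lambda\Big(c\,f^\top M\Pi g+\frac{v^\top(M'-I)v'}{\sqrt m}\Big).
\]
Its coefficients of $t^0$ and $t^2$ are
\[
\Theta^{(0)}=\Lambda\,\frac{v^\top\big((\psi_\emptyset-1)I+M'\big)v'}{\sqrt m},
\qquad
\Theta^{(2)}=\Lambda c\,\big(\langle\psi,\xi^2\rangle-\xi^\top M\Pi\xi\big).
\]
We show that one of them is $\Omega(\Lambda R^{-1/2-14\alpha})$ in absolute value, except with probability $3\alpha$.

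\emph{Case 1: $|\psi_\emptyset|<1/2$.}
The kernel of $M'$ has dimension at least $m-2r$. Hence
\[
\|(\psi_\emptyset-1)I+M'\|_F\ge\tfrac12\sqrt{m-2r}\ge\tfrac14\sqrt m .
\]
By Lemma~\ref{lem:anti}, $|\Theta^{(0)}|=\Omega(\Lambda)$ except with probability $\alpha$.

\emph{Case 2: $|\psi_\emptyset|\ge1/2$.}
Some block $S_j$ satisfies the conclusion of Lemma~\ref{lem:flat}, except with probability $(1-R^{-2\alpha})^J\le\alpha$.
Fix the blocks and such a $j$.
Write $\langle\psi,\xi^2\rangle-\xi^\top M\Pi\xi=\gamma^2z^\top Qz$ with $Q$ symmetric.
Distinct assignments to $S_j$ have product zero.
So the principal submatrix of $Q$ on the coordinates $z_{j,a}$ is $\diag(\psi_{S_j})$ minus the symmetric part of a submatrix of $M\Pi$.
The matrix subtracted has rank at most $4r\le R^{1-2\alpha}/2$.
By the Eckart--Young theorem,
\[
\|Q\|_F^2\ \ge\ \frac{R^{1-2\alpha}}2\cdot\frac{R^{-2-6\alpha}}4\ =\ \frac{R^{-1-8\alpha}}8 .
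\]
Lemma~\ref{lem:anti} gives $|z^\top Qz|=\Omega(R^{-1/2-4\alpha})$ and $|c|=\Omega(1)$, each except with probability $\alpha$.
Since $\gamma\ge R^{-5\alpha}$ for large $R$, we obtain $|\Theta^{(2)}|=\Omega(\Lambda R^{-1/2-14\alpha})$.

Now $\lambda^4\Theta_\pm$ is a polynomial in $(t,\lambda,\mu)$ of total degree at most $2k+4$.
Both $\Theta^{(0)}$ and $\Theta^{(2)}$ are among its coefficients.
By Lemma~\ref{lem:grid} and $\lambda\le2$, we have $|\Theta_\pm|=\Omega(\Gamma^2R^{-1/2-14\alpha})$, except with a further probability $\alpha$.
For large $r$ this is at least
\[
\Gamma^2R^{-1/2-15\alpha}\ \ge\ \Gamma^2r^{-(1+3\alpha)(1/2+15\alpha)}\ \ge\ \Gamma^2r^{-1/2-20\alpha},
\]
where we used $\alpha\le1/20$. Finally $20\alpha=\delta$, and the total failure probability is at most $5\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The Instance.}
The level $3\ell k+4$ is constant, so $d$ is polynomial in the size of the system and in $r$.
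The stated size bounds follow from Theorem~\ref{thm:spread} with $a_1=a_0\ell$.
The pretrained scores are $\pm\Lambda c$, and $\Lambda|c|\le\Gamma^2$.
By \eqref{eq:output} and $\|\kappa\|\le1$, the pretrained loss is at most $1$.

\paragraph{Part (a).}
Let $u\in\calF$ be the signed solution given by a satisfying assignment of the system.
Then $\Pi u=u$, and the map $\langle u,\cdot\rangle$ respects products.
Each block has exactly one assignment on which $u$ is nonzero, so $|\langle u,\xi\rangle|\le\gamma J\le R^{-\alpha}\le1/2$.
It follows that
\[
|\langle u,f\rangle|\le2,\qquad|\langle u,g\rangle|\le2,\qquad
|\langle u,f\rangle\langle u,g\rangle-1|=|t\langle u,\xi\rangle|^k\le r^{-b}.
\]
Take
\[
B=\frac{\alpha\Gamma}{2\omega}(u,0,0,0,0),\qquad A^\top=\frac{\alpha\Gamma}{2\omega}(0,u,0,0,0).
\]
Then $\|A\|_F^2+\|B\|_F^2\le M_0$.
The inner product of a token with $B$ is at most $2\alpha\Gamma$ in absolute value, and with $A^\top$ it is at most $\alpha\Gamma|c|\le\Gamma$.
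So this teacher has norm at most $\Gamma$.

For $W=W_Q^\star+BA$ we have $\kappa^\top W=0$, and hence
\[
\Theta_\pm=\Lambda c\,\big(\langle u,f\rangle\langle u,g\rangle-1\big).
\]
The divergence of each row is $\log\cosh\Theta_\pm\le\Theta_\pm^2/2\le\Gamma^4r^{-b}$.

\paragraph{Part (b).}
With probability at least $0.9$ the system is spreading. Assume that it is, and put $\vartheta=\Gamma^2r^{-1/2-\delta}$.

The event $|\Theta_\pm|<\vartheta$ says that the matrix $(x\pm\kappa)\kappa^\top$ lies in a slab of $\R^{d\times d}$ determined by $W$.
Slabs have VC dimension $O(d^2)$.
By the uniform convergence theorem \cite{vc}, $O(d^3)$ samples estimate the probabilities of all slabs to within $\alpha$, except with probability $1/(20m)$.
Take a union bound over labels and signs, and apply Lemma~\ref{lem:score}.
With probability at least $0.9$, the following holds for all $W$ with $\rank(W-W_Q^\star)\le2r$ simultaneously:
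\begin{equation}
\label{eq:uniform}
\text{for each label, at least a fraction $1-6\alpha$ of the tokens have $|\Theta_\pm|\ge\vartheta$.}
\end{equation}

Consider any rank-$r$ adaptation, with updates $\Delta_Q,\Delta_K,\Delta_V$.
The matrix $W_QW_K^\top-W_Q^\star=\Delta_QW_K^\top+W_Q^\star\Delta_K^\top$ has rank at most $2r$, so \eqref{eq:uniform} applies.

Let $\mathcal N$ be the intersection of $\ker\Delta_V$ with the fifth summand of $\R^d$, and let $\Pi_{\mathcal N}$ be the orthogonal projection onto it.
Then $\dim\mathcal N\ge m-r$ and $W_V\Pi_{\mathcal N}=\Pi_{\mathcal N}$.
By \eqref{eq:output}, the residual at a token with label $i$ has projection $\mu\tanh(\Theta_\pm)\,\Pi_{\mathcal N}e_i$ onto $\mathcal N$.
Also $\sum_i\|\Pi_{\mathcal N}e_i\|^2=\dim\mathcal N$, and all labels are equally frequent. Hence
\[
\calL\ \ge\ (1-6\alpha)(1-2\alpha)^2\,\frac{m-r}m\,\tanh^2\vartheta\ \ge\ (1-11\alpha)\tanh^2\vartheta\ \ge\ (1-\delta)\tanh^2\vartheta .
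\]
The total failure probability is at most $0.2$. \qed

\subsection{Proof of Corollary~\ref{cor:phase}}

For (a), Theorem~\ref{thm:upper}(b) gives $\E\calL\le\epsilon/6+\epsilon/6$. Markov's inequality finishes the proof.

For (b), lowering $\Gamma$ only strengthens the promise. So we may assume that $r^{1+\delta}\le\Gamma^4/\epsilon\le2r^{1+\delta}$.
Apply Theorem~\ref{thm:lower} with $\delta/4$ in place of $\delta$ and with $b=3$.
Take $r$ to be a large constant or $r=\lceil n^{a_1}\rceil$.
In both cases the reduction runs in polynomial time, and in the second $r\ge d^{\Omega(1)}$.

If $\phi$ is satisfiable, the teacher has divergence at most $\Gamma^4r^{-3}\le\epsilon/12$, so the promise holds.
If $\phi$ is unsatisfiable, then with probability at least $2/3$ every rank-$r$ adaptation has
\[
\frac{\calL}{\epsilon}\ \ge\ \Big(1-\frac\delta4\Big)\frac{\tanh^2(\sqrt\epsilon\,r^{\delta/4})}{\epsilon}
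\ \ge\ \Big(1-\frac\delta4\Big)\frac{\tanh^2(\sqrt{1-\delta}\;r^{\delta/4})}{1-\delta}\ \ge\ 1+\frac\delta2
\]
for large $r$. The second step uses that $\tanh(s)/s$ decreases for $s>0$.

Run a solver for $\Fit$ on the instance within its time bound, and evaluate the loss of its output to within $\delta\epsilon/8$.
This decides whether $\phi$ is satisfiable, with error probability at most $1/3$.
So a polynomial-time solver would give $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ by the self-reducibility of 3-SAT. \qed

\end{document}
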